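# Testing common structure in high-dimensional factor models when the units of measurement are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether two factor models have the same loading space depends on the units in which each series is recorded. This work asks what can be tested when the units are not known to agree. Standardizing each panel is not a remedy: in a basic random design, it turns every non-orthogonal transformation of the loadings into a pair of disjoint loading spaces. We introduce tests of the hypothesis $\Lambda_2=D\Lambda_1\Phi$, with $D$ an unknown diagonal matrix, and find its minimax separation rates under Gaussian errors. The rates depend on the number $s$ of series whose loadings are near the noise level. For $d$ series of length $T$, the smallest detectable total squared deviation is of order $(\sqrt d+s^{3/4})/T$ if the entries of $D$ may have either sign, and $(\sqrt d+s/\log d)/T$ if they are positive. The tests adapt to $s$ and allow latent factors and cross-correlated errors. No test does better, even when the factors are observed.

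## 1 Introduction

Factor models summarize a large panel of time series by a few latent series and a matrix of loadings. Given two panels, for two countries, two individuals or two periods, one would like to know whether they are organized in the same way. Düker and Pipiras (2024) formalized this as $\Lambda_2=\Lambda_1\Phi$ for a nonsingular matrix $\Phi$. They proposed a test and used it to compare macroeconomic indicators of the US and South Korea.

Their hypothesis is free of the coordinates chosen for the factors, but not of those chosen for the data. Recording one Korean series in different units multiplies one row of $\Lambda_2$ by a constant, and this generally changes the column space. The same happens when sensors have subject-specific gains, or when individual series change their amplitude at a break. The unit-free hypothesis is $\Lambda_2=D\Lambda_1\Phi$, which has $d$ further unknowns. We ask how much these unknowns cost.

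The answer depends on the series that barely load on the factors. If there are few of them, unknown units cost nothing in rate. If they are a fixed fraction of the panel, the detectable squared deviation per series grows from $1/(T\sqrt d)$ to $1/(Td^{1/4})$ when sign changes are admitted. For positive $D$ it grows to $1/(T\log d)$, which is only a logarithm below the error of estimating the loadings. We determine the whole transition, with upper and lower bounds that agree up to constants.

Changes in loadings have been studied by Han and Inoue (2015), among many others. Equality of spans is tested in Pelger and Xiong (2022), Koo, Wong and Zhong (2023) and Liao and Todorov (2024). Brahma, Agterberg and Chen (2026) obtain minimax results for equality of subspaces in networks. These works compare subspaces in fixed coordinates. In fixed dimension, the dangers of standardizing in covariance structure analysis are well known (Cudeck, 1989). To our knowledge, the unit-free hypothesis has not been studied in high dimensions.

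The closest minimax results concern Gaussian means. The order $\sqrt d$ for a simple null is classical (Ingster and Suslina, 2003). Blanchard, Carpentier and Gutzeit (2018) showed that corners of a convex null can make testing almost as hard as estimation. For the orthant, their bounds on the total squared separation are $d/\log^3d$ and $d$. Our null sets are not convex, contain the unknown $\Phi$, and are observed through latent factors.

We borrow several tools. Moment matching and Fourier smoothing for nonsmooth functionals go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Deconvolution kernels are from Stefanski and Carroll (1990). Unbiased estimation of squared minors is used by Canonne, Diakonikolas, Kane and Stewart (2018) to test conditional independence. The wedge product criterion is standard for projective maps (Hartley and Zisserman, 2004). Weighted cross-sectional averages serve as factor proxies in Fan and Liao (2022).

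Section 2 describes the effect of standardization and states the testing problem. Section 3 constructs the tests and bounds their size. Section 4 gives their power and the matching lower bounds, and Section 5 concludes. The proofs are in Appendices A–D.

*Notation:* A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\circ$ for the entrywise product, $\mathrm{sv}_j$ for the $j$th largest singular value, $[d]=\{1,\dots,d\}$ and $\ell=\log d$. For $u,v\in\mathbb R^r$, set $u\wedge v=(u_pv_q-u_qv_p)_{p<q}$. The positive constants $c,C$ may change from line to line. They depend only on the fixed quantities introduced in Section 3.

## 2 Hypothesis testing problem

### 2.1 Two-subject factor model

We observe two $d$-dimensional series
$$X_t^k=\Lambda_kF_t^k+\varepsilon_t^k,\qquad t=1,\dots,T,\quad k=1,2,$$
where $\Lambda_k$ is $d\times r$. The number of factors $r\ge2$ is fixed and known. In the terminology of Düker and Pipiras (2024), the loadings differ by a change of *Type 2* if $\mathrm{col}(\Lambda_1)=\mathrm{col}(\Lambda_2)$. The change is of *Type 1* if these spaces meet only in zero.

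### 2.2 The effect of standardization

The usual way to remove units is to divide each series in each panel by its standard deviation. This does not preserve the type of a change.

**Proposition 2.1.** *Suppose the factors have identity covariance and are uncorrelated with the errors, which have unit variances. Let the rows of $\Lambda_1$ be i.i.d. with a Lebesgue density, and let $\Lambda_2=\Lambda_1\Phi$ for a fixed nonsingular $\Phi$. Write $\bar\Lambda_k$ for the loadings of the standardized panels. If $\Phi$ is orthogonal, then $\mathrm{col}(\bar\Lambda_1)=\mathrm{col}(\bar\Lambda_2)$. Otherwise, the smallest principal angle between these spaces converges almost surely to a positive limit as $d\to\infty$.*

An orthogonal $\Phi$ leaves the covariance of the data unchanged. So in this design, every Type 2 change that is visible in the covariance becomes a Type 1 change after standardization.

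### 2.3 Hypothesis testing problem

For $G\in\{+,\pm\}$, consider
$$H_0^G:\quad \Lambda_2=D\Lambda_1\Phi\quad\text{for some nonsingular }\Phi\text{ and diagonal }D. \tag{2.1}$$
The diagonal entries of $D$ are positive if $G=+$ and nonzero if $G=\pm$. The first version allows changes of units. The second also allows a series to be recorded with the opposite orientation. Both contain the Type 2 changes, and both are invariant under standardization.

Let $\sigma_{k,i}^2=\mathrm{Var}(\varepsilon_{i,t}^k)$. Let $A_k$ be the matrix whose $i$th row $a_{k,i}'$ is the $i$th row of $\Lambda_k$ divided by $\sigma_{k,i}$. The matrices $A_k$ carry no units, and (2.1) holds for $(\Lambda_1,\Lambda_2)$ if and only if it holds for $(A_1,A_2)$. We measure departures from the null by
$$\Delta_G^2=\inf\frac1d\Big(\|A_1-A_1^\circ\|_F^2+\|A_2-A_2^\circ\|_F^2\Big),$$
where the infimum is over all pairs $(A_1^\circ,A_2^\circ)$ satisfying $H_0^G$. Series $i$ is called *weak* if
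$$\min_{k=1,2}\|a_{k,i}\|\le \ell/\sqrt T.$$
This is a property of a single series. The factors themselves are pervasive throughout.

## 3 Testing procedure

### 3.1 Motivation

For a given $\Phi$, the null restricts each series separately. Up to closure, it says that $(\Phi'a_{1,i},a_{2,i})$ lies in the cone $\mathcal C_G$, where
$$\mathcal C_\pm=\{(\alpha w,\beta w):w\in\mathbb R^r,\ \alpha,\beta\in\mathbb R\},\qquad \mathcal C_+=\{(\alpha w,\beta w):w\in\mathbb R^r,\ \alpha,\beta\ge0\}.$$
Let $\delta_G(u,v)$ be the Euclidean distance from $(u,v)$ to $\mathcal C_G$. Its square is $\|u\|^2+\|v\|^2-\max\|\alpha u+\beta v\|^2$, with the maximum over admissible $(\alpha,\beta)$ of unit length. In terms of the singular values of the $r\times2$ matrix $(u,v)$, this gives
$$\delta_\pm=\mathrm{sv}_2,\qquad \|u\wedge v\|=\mathrm{sv}_1\mathrm{sv}_2,\qquad
\delta_+=\begin{cases}\delta_\pm,&u'v\ge0,\\ \min(\|u\|,\|v\|),&u'v<0.\end{cases}\tag{3.1}$$

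The polynomial $\|u\wedge v\|^2$ can be estimated without bias. Away from the vertex of the cone, a rescaled version of it is comparable to $\delta_\pm^2$. Near the vertex it can be as small as $\delta_\pm^4$. It also cannot see the sign of $u'v$. These two defects lead to the terms $s^{3/4}$ and $s/\log d$ in the rates.

### 3.2 The test statistics

Fix an integer $J\ge2$. Divide time into $3J+2$ consecutive blocks of length $n$, labelled $*,0,1,\dots,3J$. For simplicity, suppose $T=(3J+2)n$. Treat each subject $k$ as follows.

1. Divide each series by its root mean square $\hat\tau_{k,i}$ on block $*$, and call the result $\widetilde X_t^k$.
2. On block $*$, compute the PCA loadings $\widehat\Lambda_k=\widetilde X\widehat F/n$. Here $\widetilde X$ is the $d\times n$ data matrix, and $\widehat F/\sqrt n$ holds its $r$ leading right singular vectors. Set $Z_t^k=\widehat\Lambda_k'\widetilde X_t^k/d$.
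3. On each block $j\ge0$, regress $\widetilde X_{i,t}^k$ on $Z_t^k$. Let $y_{k,i}^j$ be $\sqrt n$ times the coefficient vector, and let $V_k^j=(n^{-1}\sum_tZ_t^kZ_t^{k\prime})^{-1}$. Let $\hat v_{k,i}$ be the residual sum of squares on block $0$, divided by $n-r$.

Write $y_i^j=(y_{1,i}^j,y_{2,i}^j)\in\mathbb R^{2r}$. The weak series are estimated by
$$\widehat I=\big\{i:\min_k\|y_{k,i}^0\|\le\ell^{3/4}\big\}\cup\{1,\dots,\lceil\sqrt d\rceil\},$$
where the second set only ensures that $\widehat I$ is large.

The role of $\Phi'$ in the estimated coordinates is played by a matrix in
$$\mathcal F=\{\Psi\in\mathbb R^{r\times r}:\|\Psi\|_F=1,\ \|\Psi^{-1}\|\le\kappa\}.$$
For $x=(x_1,x_2)\in\mathbb R^{2r}$, put $f_\Psi(x)=(\Psi x_1)\wedge x_2$. For $I\subseteq[d]$ and $j=1,\dots,J$, define
$$Q_I^j(\Psi)=\sum_{i\in I}\frac{f_\Psi(y_i^{3j-2})'f_\Psi(y_i^{3j-1})}{1+\|y_i^{3j}\|^2}.$$
This is a quadratic form in the $r^2$ entries of $\Psi$.

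A second statistic is needed for $H_0^+$. Fix an even, infinitely differentiable characteristic function $\phi$ on $\mathbb R^{2r}$, supported in the unit ball. A normalized self-convolution of an even bump function will do. Let $\omega^2=c_0\ell$, and let $\widehat V_i$ be block diagonal with blocks $(\hat v_{k,i}-1/\ell)V_k^1$, $k=1,2$. Let $K_i$ be the function with Fourier transform $\phi(t/\omega)\exp(t'\widehat V_it/2)$, and set
$$\psi_\Psi(x)=\min\{\delta_+(\Psi x_1,x_2),\ell\}^2,\qquad S(\Psi)=\sum_{i\in\widehat I}(\psi_\Psi*K_i)(y_i^1).$$

Consider three conditions on $\Psi$:

- **(E1)** $\min_{j\le J}Q_I^j(\Psi)>0$ for $I=[d]$ or for $I=\widehat I$;
- **(E2)** $\max_{i\le d}\delta_+(\Psi y_{1,i}^1,y_{2,i}^1)>\ell^{2/3}$;
- **(E3)** $S(\Psi)>C_0|\widehat I|/\ell$.

The test $\mathcal T_\pm$ rejects if every $\Psi\in\mathcal F$ satisfies (E1). The test $\mathcal T_+$ rejects if every $\Psi\in\mathcal F$ satisfies at least one of (E1)–(E3). Neither test uses the number of weak series or an estimate of the error correlations.

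### 3.3 Assumptions

Fix $M\ge4r$.

**Assumption A.1.** The vectors $\varepsilon_t^k$ are centered Gaussian and independent over $t$ and $k$. Their law does not depend on $t$. Their variances are arbitrary positive numbers, and their correlation matrices satisfy $\lambda_{\min}(R_k)\ge1/M$ and $\max_i\sum_l|R_{k,il}|\le M$.

**Assumption A.2.** The factors are nonrandom. On each block, the eigenvalues of $n^{-1}\sum_tF_t^kF_t^{k\prime}$ lie in $[1/M,M]$.

**Assumption A.3.** For $k=1,2$, we have $\max_i\|a_{k,i}\|\le M$ and $\lambda_{\min}(A_k'A_k/d)\ge1/M$.

**Assumption A.4.** As $d,T\to\infty$, we have $\ell^3/T\to0$ and $T^{2/3}/d\to0$.

By conditioning, the results cover random factors that are independent of the errors and satisfy A.2 with probability tending to one. Such factors may be non-Gaussian, serially dependent and dependent across subjects. The second part of A.4 is also assumed by Düker and Pipiras (2024). Assumption A.1 is stronger than their conditions on the errors.

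Let $\mathcal P(s)$ be the class of models that satisfy A.1–A.3 and have at most $s$ weak series. Define two subclasses:

- $\mathcal H_0^G(s)$, in which (2.1) holds with $\|\Phi\|\|\Phi^{-1}\|\le M$;
- $\mathcal H_1^G(s,\rho)$, in which $\Delta_G\ge\rho$.

No bounds are placed on $D$. The constants in the tests are fixed in the following order: $\kappa$ large enough, $c_0$ small enough, and $C_0$ large enough. The required sizes depend only on $M,r,J$ and $\phi$.

### 3.4 Size under the null

**Proposition 3.1.** *Under Assumption A.4, for $G\in\{+,\pm\}$,*
$$\limsup_{d,T\to\infty}\ \sup_{\mathcal H_0^G(d)}\mathrm P(\mathcal T_G\text{ rejects})\le2^{1-J}.$$

For example, $J=6$ gives an asymptotic level below 5%, whatever the number of weak series.

### 3.5 Proof idea

Conditionally on the factor proxies $Z_t^k$, the vectors $y_i^j$ are exactly Gaussian. Up to a small bias, their means are the rows of the loading matrices in new coordinates, and these coordinates are the same on all blocks (Lemma A.1).

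At the true $\Psi$, each $Q_I^j$ is asymptotically centered normal, so all $J$ copies are positive with probability close to $2^{-J}$. At other values of $\Psi$, the mean of $Q_I^j$ measures the violation of the null (Lemma B.1). The kernel $K_i$ reduces the noise variance from order one to order $1/\ell$, at the price of multiplying the fluctuations of $S$ by a small power of $d$ (Lemma B.2).

## 4 Power against the alternative hypothesis

For any sequence $s=s_d\in\{0,\dots,d\}$, set
$$\rho_\pm^2=\frac{\sqrt d+s^{3/4}}{dT},\qquad \rho_+^2=\frac{\sqrt d+s/\log d}{dT}.$$
The next two propositions are the main results. Together with Proposition 3.1, they show that $\rho_G$ is the minimax separation rate.

**Proposition 4.1.** *Under Assumption A.4, if $\rho/\rho_G\to\infty$, then*
$$\inf_{\mathcal H_1^G(s,\rho)}\mathrm P(\mathcal T_G\text{ rejects})\to1.$$

**Proposition 4.2.** *Under Assumption A.4, if $\rho/\rho_G\to0$, then*
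$$\inf_{\mathcal T}\Big\{\sup_{\mathcal H_0^G(s)}\mathrm P(\mathcal T\text{ rejects})+\sup_{\mathcal H_1^G(s,\rho)}\mathrm P(\mathcal T\text{ accepts})\Big\}\to1,$$
*where the infimum is over all tests. This remains true if the factors are known and the errors are i.i.d. standard normal.*

The orders of the rates are as follows.

| Weak series | $\rho_\pm^2$ | $\rho_+^2$ |
|---|---|---|
| $s\le\sqrt d\log d$ | $1/(T\sqrt d)$ | $1/(T\sqrt d)$ |
| $s\asymp d^{2/3}$ | $1/(T\sqrt d)$ | $1/(Td^{1/3}\log d)$ |
| $s\asymp d$ | $1/(Td^{1/4})$ | $1/(T\log d)$ |

**Remark 4.1.** The proof of the lower bound $1/(T\sqrt d)$ uses a single null model, with $\Lambda_1=\Lambda_2$. This bound therefore also applies when the units are known to agree. Unknown units leave the rate at that order exactly when $s=O(d^{2/3})$ for $H_0^\pm$, and exactly when $s=O(\sqrt d\log d)$ for $H_0^+$.

**Remark 4.2.** The more restrictive hypothesis $H_0^+$ has the slower rate. The reason is that its alternative includes panels in which many weak series have reversed their sign. Such reversals are permitted by $H_0^\pm$, and they are the hardest departures to detect.

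## 5 Conclusions

A comparison of loading spaces presupposes comparable units, and standardization does not supply them. The unit-free comparison can be tested directly. Its difficulty is determined by the number of weak series and by whether their orientation matters.

The results are asymptotic and concern rates. The sample splitting is wasteful for short panels, the tuning constants are not optimized, and no numerical study is offered. It remains open to treat non-Gaussian errors with general serial dependence, and to find the rates when $T$ is of larger order than $d^{3/2}$.

## Appendix A. Results for the estimated loadings

Throughout, "with high probability" means with probability tending to one, uniformly over $\mathcal P(s)$. Let $\mathcal G$ be the $\sigma$-field generated by blocks $*$ and $0$ and by all the $Z_t^k$.

**Lemma A.1.** *The following statements hold on a $\mathcal G$-measurable event of high probability.*

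*(i) For $j\ge0$,*
$$y_{k,i}^j=\theta_{k,i}+b_{k,i}^j+\xi_{k,i}^j,\qquad \theta_{k,i}=\sqrt n\,\gamma_{k,i}(H_k')^{-1}a_{k,i}.$$
*The scalars $\gamma_{k,i}$, the matrices $H_k$ and the vectors $b_{k,i}^j$ are $\mathcal G$-measurable. The $\gamma_{k,i}$ and the singular values of $H_k$ and $V_k^j$ lie in $[c,C]$. Moreover, $\max\|b_{k,i}^j\|\le\alpha_d$ for a deterministic sequence $\alpha_d=o(d^{-1/4})$.*

*(ii) Given $\mathcal G$, the vectors $\xi_k^j=(\xi_{k,i}^j)_{i\le d}$, for $j\ge1$ and $k=1,2$, are independent with laws $N(0,\Omega_k\otimes V_k^j)$. Here $\|\Omega_k\|\le C$ and $\lambda_{\min}(\Omega_k\circ\Omega_k)\ge c$.*

*(iii) $\max_{k,i}|\hat v_{k,i}-\Omega_{k,ii}|\le1/\ell$.*

*(iv) $\sqrt d\le|\widehat I|\le s+\sqrt d+1$, and $\min_k\|\theta_{k,i}\|\ge\ell^{3/4}/2$ for all $i\notin\widehat I$.*

*Proof:* We drop the index $k$. Multiplying a series by a positive constant does not affect the procedure, so we may take $\sigma_i=1$ and $\Lambda=A$. All bounds below hold with high probability.

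Consider block $*$, with $n\times r$ factor matrix $F$. Then $\sqrt n\hat\tau_i=\|Fa_i+\varepsilon_i\|$, where $\varepsilon_i\sim N(0,I_n)$. This length is at most $M^{3/2}\sqrt n+\|\varepsilon_i\|$. It is at least the length of the part of $\varepsilon_i$ orthogonal to $\mathrm{col}(F)$. Since $\ell=o(n)$, chi-squared tail bounds give $\gamma_i:=1/\hat\tau_i\in[c,C]$ for all $i$.

Put $\widetilde A=\mathrm{diag}(\gamma)A$ and $\tilde\varepsilon_t=\mathrm{diag}(\gamma)\varepsilon_t$, so that $\widetilde X=\widetilde AF'+\tilde\varepsilon$ on block $*$. The $r$ nonzero singular values of $\widetilde AF'$ are of order $\sqrt{dn}$, while $\|\tilde\varepsilon\|\le C(\sqrt d+\sqrt n)$. Write $\widehat\Lambda=n^{-1/2}\widehat U\widehat D$, where $\widehat U$ and $\widehat D$ hold the $r$ leading left singular vectors and singular values of $\widetilde X$. By Weyl's inequality, the singular values of $\widehat D$ and of
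$$\widehat U'\widetilde AF'=\widehat U'\widetilde X-\widehat U'\tilde\varepsilon$$
are of order $\sqrt{dn}$. Set $W=\widehat\Lambda/d$ and $H=W'\widetilde A$. It follows that the singular values of $H$ and $dW'W$ lie in $[c,C]$. The rows of $\widetilde X$ have length $\sqrt n$, so the rows of $W$ have length at most $1/d$.

Now condition on block $*$. On the other blocks, $\tilde\varepsilon_t$ has covariance $\Sigma=\mathrm{diag}(\gamma)R\,\mathrm{diag}(\gamma)$. This matrix has eigenvalues in $[c,C]$ and absolute row sums at most $C$. We have $Z_t=HF_t+\eta_t$, where $\eta_t=W'\tilde\varepsilon_t$ has covariance $W'\Sigma W$ with eigenvalues of order $1/d$. Gaussian regression gives $\tilde\varepsilon_t=\Gamma\eta_t+\zeta_t$, with $\zeta_t\sim N(0,\Omega)$ independent of $\eta_t$ and
$$\Gamma=\Sigma W(W'\Sigma W)^{-1},\qquad \Omega=\Sigma-\Sigma W(W'\Sigma W)^{-1}W'\Sigma.$$

The rows of $\Sigma W$ have length at most $C/d$. Hence the rows of $\Gamma$ are bounded, and the entries of $\Sigma-\Omega$ are at most $C/d$ in absolute value. The absolute row sums of $\Omega\circ\Omega-\Sigma\circ\Sigma$ are then at most $C/d$. Schur's inequality gives $\lambda_{\min}(\Sigma\circ\Sigma)\ge\lambda_{\min}(\Sigma)\min_i\Sigma_{ii}\ge c$. Together with $0\preceq\Omega\preceq\Sigma$, this proves the bounds in (ii).

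Let $B=\widetilde AH^{-1}$, which has bounded rows. Then
$$\widetilde X_t=BZ_t+(\Gamma-B)\eta_t+\zeta_t.$$
On block $j$, stack $Z_t'$ and $\eta_t'$ into $n\times r$ matrices $Z$ and $\eta$. Let $B_i$ and $\Gamma_i$ be the rows of $B$ and $\Gamma$, written as columns, and let $\zeta_i\in\mathbb R^n$ collect the $\zeta_{i,t}$. The decomposition in (i) holds with
$$\theta_i=\sqrt nB_i,\qquad b_i^j=\sqrt n(Z'Z)^{-1}Z'\eta(\Gamma_i-B_i),\qquad \xi_i^j=\sqrt n(Z'Z)^{-1}Z'\zeta_i.$$
This gives the conditional laws in (ii). Second moment bounds yield
$$Z'Z/n=H(F'F/n)H'+o_p(1),\qquad Z'\eta/n=O_p\big((dn)^{-1/2}+d^{-1}\big).$$
So $\max_i\|b_i^j\|=O_p(d^{-1/2}+\sqrt n/d)$, which is $o_p(d^{-1/4})$ by A.4. This proves (i).

On block $0$, the residual vector of series $i$ is the projection of $\eta(\Gamma_i-B_i)+\zeta_i$ onto $\mathrm{col}(Z)^\perp$. The first term has length $O_p(\sqrt{n/d})$ uniformly in $i$. The projection of the second has squared length distributed as $\Omega_{ii}\chi^2_{n-r}$. Hence
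$$\max_i|\hat v_i-\Omega_{ii}|=O_p\big(\sqrt{\ell/n}+d^{-1/2}\big)=o_p(1/\ell),$$
which is (iii).

Finally, Gaussian tail bounds give $\max_i\|y_i^0-\theta_i\|\le C\sqrt\ell$. A series that is not weak has $\|\theta_{k,i}\|\ge c\ell$ for both $k$. These two facts imply (iv). ∎

## Appendix B. Auxiliary results for the test statistics

In this appendix and in the proofs of Propositions 3.1 and 4.1, we condition on $\mathcal G$ and work on the event of Lemma A.1. Write $\theta_i=(\theta_{1,i},\theta_{2,i})$. With high probability,
$$\max_i\|y_i^1-\theta_i\|\le C\sqrt\ell.\tag{B.1}$$

We use three inequalities for $\xi\sim N(0,\Sigma)$.

- The Gaussian Poincaré inequality states that $\mathrm{Var}\,q(\xi)\le\|\Sigma\|\,\mathrm E\|\nabla q(\xi)\|^2$.
- If $q$ is $L$-Lipschitz, then $\mathrm P(|q(\xi)-\mathrm Eq(\xi)|>x)\le2\exp\{-x^2/(2L^2\|\Sigma\|)\}$.
- Let $q\in C^2$, and let $q(\xi)$ have a finite fourth moment. By Theorem 2.2 of Chatterjee (2009), the total variation distance between $q(\xi)$ and the normal law with the same mean and variance is at most
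$$2\sqrt5\,\|\Sigma\|^{3/2}\,\frac{(\mathrm E\|\nabla q(\xi)\|^4)^{1/4}(\mathrm E\|\nabla^2q(\xi)\|^4)^{1/4}}{\mathrm{Var}\,q(\xi)}.\tag{B.2}$$

Define
$$N_i=(1+\|\theta_i\|^2)^{1/2},\qquad g_i(\Psi)=\|f_\Psi(\theta_i)\|/N_i,\qquad \mu_I(\Psi)=\sum_{i\in I}g_i(\Psi)^2.$$

**Lemma B.1.** *Let $I$ be $[d]$ or $\widehat I$, and let $j\le J$.*

*(i) If $\Psi\in\mathcal F$ is $\mathcal G$-measurable and $\mu_I(\Psi)=0$, then $\mathrm P(Q_I^j(\Psi)>0)\to1/2$ uniformly.*

*(ii) Let $h\to\infty$. With high probability, $Q_I^j(\Psi)>0$ for all $\Psi\in\mathcal F$ with $\mu_I(\Psi)\ge h|I|^{1/2}$.*

*Proof:* Take $j=1$ and write $Q=Q_I^1=\sum_{i\in I}q_i$. Put $w(y)=(1+\|y\|^2)^{-1}$ and $w_i=w(y_i^3)$. To begin with, let $\Psi$ be any matrix with $\|\Psi\|_F=1$, and write $f=f_\Psi$.

*Derivatives.* Let $z_i=1+\sum_{p=1}^3\|y_i^p-\theta_i\|$. Each moment of $z_i$ is bounded uniformly in $i$. At each $y=y_i^p$ we have $N_i\le z_i(1+\|y\|^2)^{1/2}$. Since $f$ is bilinear,
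$$\|f(y)\|\le CN_iz_i^2(1+g_i),\qquad \|\nabla f(y)\|\le CN_iz_i,\qquad \|\nabla^2f\|\le C.$$
We also have $\|\nabla^mw(y)\|\le C(z_i/N_i)^{2+m}$ for $m=0,1,2$. The product rule and the bound $g_i\le N_i$ give
$$\|\nabla q_i\|\le Cz_i^7(1+g_i),\qquad \|\nabla^2q_i\|\le Cz_i^8.\tag{B.3}$$
By the Poincaré inequality,
$$\mathrm{Var}\,Q(\Psi)\le C\big(|I|+\mu_I(\Psi)\big).\tag{B.4}$$

*Mean.* Put $m_i^p=\theta_i+b_i^p$. By bilinearity and Lemma A.1(ii),
$$\mathrm Eq_i=(\mathrm Ew_i)\,f(m_i^1)'f(m_i^2).$$
We have $c\le N_i^2\,\mathrm Ew_i\le C$, where the lower bound follows from Jensen's inequality. Also, $\|f(m_i^p)-f(\theta_i)\|\le CN_i\alpha_d$. Therefore
$$c\mu_I-C|I|\alpha_d^2\le\mathrm EQ\le C\mu_I+C|I|\alpha_d^2,\qquad |I|\alpha_d^2=o(|I|^{1/2}).\tag{B.5}$$

*Proof of (i).* We first show that $\mathrm{Var}\,Q\ge c|I|$. Given the weights $w_i$, the statistic is affine in each of the four independent centered vectors $\xi_1^1,\xi_2^1,\xi_1^2,\xi_2^2$. In its expansion, parts that involve different subsets of these vectors are uncorrelated. The part involving exactly $\xi_2^1$ and $\xi_2^2$ is
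$$\sum_{i\in I}w_i\,(\Psi m_{1,i}^1\wedge\xi_{2,i}^1)'(\Psi m_{1,i}^2\wedge\xi_{2,i}^2).$$

The vector $(\xi_{2,i}^1\otimes\xi_{2,i}^2)_i$ has covariance $(\Omega_2\circ\Omega_2)\otimes V_2^1\otimes V_2^2$, whose eigenvalues are at least $c$. The bilinear form $(x,\tilde x)\mapsto(u\wedge x)'(\tilde u\wedge\tilde x)$ has matrix $(u'\tilde u)I_r-\tilde uu'$. Its squared Frobenius norm is $(r-2)(u'\tilde u)^2+\|u\|^2\|\tilde u\|^2$. Since $\|\Psi^{-1}\|\le\kappa$, this part has variance at least
$$c\sum_{i\in I}w_i^2\|m_{1,i}^1\|^2\|m_{1,i}^2\|^2.$$

The part involving exactly $\xi_1^1$ and $\xi_1^2$ satisfies the same bound with the subjects exchanged. The part involving all four vectors has variance at least $c\sum_iw_i^2$. Indeed, its coefficient tensor has norm at least $c$, and $\lambda_{\min}(\Omega_1\circ\Omega_1\circ\Omega_2\circ\Omega_2)\ge c$ by Schur's inequality. As $\|m_{k,i}^p\|\ge\|\theta_{k,i}\|-1$, the three bounds add up to at least $c\sum_iw_i^2N_i^4$. Taking expectations and using $\mathrm Ew_i^2\ge cN_i^{-4}$ proves the claim.

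The Hessian of $Q$ is block diagonal in $i$, and $g_i=0$ for $i\in I$. So (B.3) gives $\mathrm E\|\nabla Q\|^4\le C|I|^2$ and $\mathrm E\|\nabla^2Q\|^4\le C|I|$. The bound (B.2) is then at most $C|I|^{-1/4}$, which tends to zero. By (B.5), the mean of $Q$ is negligible relative to its standard deviation. This proves (i).

*Proof of (ii).* Choose a Frobenius-orthonormal basis $\Psi_1,\dots,\Psi_{r^2}$ that diagonalizes the quadratic form $\mu_I$, with eigenvalues $\mu_p$. Let $t_{pq}$ be the coefficients of the quadratic form $Q-\mathrm EQ$ in this basis. Applying (B.4) at $\Psi_p$ and at $(\Psi_p\pm\Psi_q)/\sqrt2$ gives
$$\mathrm Et_{pq}^2\le C(|I|+\mu_p+\mu_q).$$
If $\Psi=\sum_px_p\Psi_p$, then $|x_p|\mu_p^{1/2}\le\mu_I(\Psi)^{1/2}$. Apply Chebyshev's inequality to the finitely many $t_{pq}$. With probability at least $1-Ch^{-1/2}$,
$$|Q(\Psi)-\mathrm EQ(\Psi)|\le h^{1/4}\big(|I|^{1/2}+\mu_I(\Psi)^{1/2}\big)\quad\text{whenever }\|\Psi\|_F=1.$$
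If $\mu_I(\Psi)\ge h|I|^{1/2}$, the right side is at most $2h^{-1/4}\mu_I(\Psi)$. The claim now follows from (B.5). ∎

From now on, write $\delta_{G,i}(\Psi)=\delta_G(\Psi\theta_{1,i},\theta_{2,i})$.

**Lemma B.2.** *If $c_0$ is small enough, there is a constant $C_1$ such that, with high probability, for all $\Psi\in\mathcal F$,*
$$\frac12\sum_{i\in\widehat I}\min\{\delta_{+,i}(\Psi),\ell\}^2-\frac{C_1|\widehat I|}{\ell}\ \le\ S(\Psi)\ \le\ 2\sum_{i\in\widehat I}\delta_{+,i}(\Psi)^2+\frac{C_1|\widehat I|}{\ell}.$$

*Proof:* By Lemma A.1, the matrix $\Xi_i=\mathrm{Cov}(y_i^1)-\widehat V_i$ is positive semidefinite and has norm at most $C/\ell$. The convolution of $K_i$ with the law of $y_i^1-\mathrm Ey_i^1$ has Fourier transform $\phi(t/\omega)\exp(-t'\Xi_it/2)$. It is therefore a symmetric probability density with second moment at most $C/\ell$. Adding the bias $b_i^1$, we obtain
$$\mathrm E(\psi_\Psi*K_i)(y_i^1)=\mathrm E\psi_\Psi(\theta_i+\nu_i)$$
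for a random vector $\nu_i$ with $\mathrm E\|\nu_i\|^2\le C/\ell$. The function $\psi_\Psi^{1/2}$ is 1-Lipschitz. Hence the asserted inequalities hold for $\mathrm ES(\Psi)$, and it remains to control $S-\mathrm ES$.

Write $K_i(x)=\omega^{2r}k_i(\omega x)$. The Fourier transform of $k_i$ is $\phi(t)\exp(\omega^2t'\widehat V_it/2)$, which is supported in the unit ball. Its derivatives up to order $2r+2$ are bounded by $C\omega^{4r+4}e^{C\omega^2}$, with $C$ independent of $c_0$. Integration by parts gives
$$|k_i(x)|\le C\omega^{4r+4}e^{C\omega^2}(1+\|x\|)^{-2r-2}.$$
For $c_0$ small enough and $d$ large, it follows that
$$\int(1+\|x\|)|K_i(x)|\,dx\le d^{1/20}.\tag{B.6}$$

The function $\psi_\Psi$ is $2\ell$-Lipschitz. So $S(\Psi)$ is a Lipschitz function of the noise on block $1$, with constant $2\ell d^{1/20}|\widehat I|^{1/2}$. Since $|\widehat I|\ge\sqrt d$, Gaussian concentration gives, for large $d$,
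$$\mathrm P\big(|S(\Psi)-\mathrm ES(\Psi)|>|\widehat I|/\ell\big)\le2\exp\big(-c|\widehat I|\ell^{-4}d^{-1/10}\big)\le2\exp(-d^{1/3}).$$

Next, $|\psi_\Psi(x)-\psi_{\widetilde\Psi}(x)|\le2\ell\|x\|\|\Psi-\widetilde\Psi\|_F$. By (B.1) and A.4, $\max_i\|y_i^1\|\le d$ with high probability, and also $\mathrm E\|y_i^1\|\le d$. In view of (B.6), both $S$ and $\mathrm ES$ are then $d^3$-Lipschitz in $\Psi$. A union bound over a $d^{-4}$-net of $\mathcal F$ with at most $(Cd^4)^{r^2}$ points completes the proof. ∎

We take $C_0\ge C_1$ in (E3).

## Appendix C. Proofs of Propositions 2.1, 3.1 and 4.1

*Proof of Proposition 2.1:* If $\lambda'$ is a row of $\Lambda_1$, the corresponding rows of $\bar\Lambda_1$ and $\bar\Lambda_2$ are
$$\frac{\lambda'}{(1+\|\lambda\|^2)^{1/2}}\qquad\text{and}\qquad\frac{\lambda'\Phi}{(1+\|\Phi'\lambda\|^2)^{1/2}}.$$
For orthogonal $\Phi$, this gives $\bar\Lambda_2=\bar\Lambda_1\Phi$.

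In general these rows are bounded, so $d^{-1}(\bar\Lambda_1,\bar\Lambda_2)'(\bar\Lambda_1,\bar\Lambda_2)$ converges almost surely. If the limit is nonsingular, the smallest principal angle has a positive limit. If it is singular, there is $(u,v)\ne0$ such that
$$(u'\lambda)^2(1+\|\Phi'\lambda\|^2)=(v'\lambda)^2(1+\|\lambda\|^2)$$
on a set of positive Lebesgue measure. This is then an identity of polynomials. The terms of degree two show that $(u'\lambda)^2$ and $(v'\lambda)^2$ are the same nonzero polynomial. The terms of degree four then give $\|\Phi'\lambda\|=\|\lambda\|$ for all $\lambda$, so $\Phi$ is orthogonal. ∎

*Proof of Proposition 3.1:* Under the null, let $\Psi_0$ be the matrix $(H_2')^{-1}\Phi'H_1'$ divided by its Frobenius norm. It is $\mathcal G$-measurable. By Lemma A.1(i), it belongs to $\mathcal F$ if $\kappa$ is large enough. Moreover, $(\Psi_0\theta_{1,i},\theta_{2,i})\in\mathcal C_G$ for every $i$, so $\mu_{[d]}(\Psi_0)=0$.

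The test can reject only if $\Psi_0$ meets one of the conditions that it uses. For a fixed set $I$, the statistics $Q_I^j(\Psi_0)$, $j\le J$, are conditionally independent. By Lemma B.1(i), condition (E1) therefore holds with probability at most $2\cdot2^{-J}+o(1)$. Under $H_0^+$, condition (E2) fails with high probability by (B.1), and (E3) fails with high probability by Lemma B.2. ∎

*Proof of Proposition 4.1:* We first show that
$$\sum_{i=1}^d\delta_{G,i}(\Psi)^2\ge c\,dT\Delta_G^2\qquad\text{for all }\Psi\in\mathcal F.\tag{C.1}$$
Let $(u_i,v_i)\in\mathcal C_G$ be nearest to $(\Psi\theta_{1,i},\theta_{2,i})$, and put
$$a_{1,i}^\circ=\frac{H_1'\Psi^{-1}u_i}{\sqrt n\,\gamma_{1,i}},\qquad a_{2,i}^\circ=\frac{H_2'v_i}{\sqrt n\,\gamma_{2,i}},\qquad \Phi'=H_2'\Psi(H_1')^{-1}.$$
Then $(\Phi'a_{1,i}^\circ,a_{2,i}^\circ)\in\mathcal C_G$ for every $i$. The matrices with these rows are thus limits of pairs that satisfy $H_0^G$. Since $\|a_{k,i}-a_{k,i}^\circ\|\le C\delta_{G,i}/\sqrt n$, this proves (C.1).

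Next we compare $\delta_{\pm,i}$ with $g_i$. Let $t_i$ be the largest singular value of $(\Psi\theta_{1,i},\theta_{2,i})$. By (3.1), $g_i=t_i\delta_{\pm,i}/N_i$, and we have $N_i^2\le C(1+t_i^2)$. If $t_i\ge1$, it follows that $\delta_{\pm,i}^2\le Cg_i^2$. If $t_i<1$, then $\delta_{\pm,i}^4\le t_i^2\delta_{\pm,i}^2\le Cg_i^2$. By Lemma A.1(iv), the first case applies to all $i\notin\widehat I$. Hence
$$\delta_{\pm,i}^2\le Cg_i^2\quad(i\notin\widehat I),\qquad \delta_{\pm,i}^2\le C(g_i^2+g_i)\quad(i\in\widehat I).\tag{C.2}$$

Choose $h\to\infty$ with $h=o(\rho^2/\rho_G^2)$. Work on the event of high probability on which (B.1) and the conclusions of Lemmas B.1(ii) and B.2 hold. Suppose the test accepts. Then some $\Psi\in\mathcal F$ meets none of the conditions used by the test. Since it fails (E1),
$$\mu_{[d]}(\Psi)\le h\sqrt d,\qquad \mu_{\widehat I}(\Psi)\le h|\widehat I|^{1/2}.$$

For $G=\pm$, the bounds (C.2) and the Cauchy–Schwarz inequality give
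$$\sum_i\delta_{\pm,i}^2\le C\big(\mu_{[d]}+|\widehat I|^{1/2}\mu_{\widehat I}^{1/2}\big)\le Ch\big(\sqrt d+s^{3/4}\big).$$

For $G=+$, the failure of (E2) and (B.1) give $\delta_{+,i}\le2\ell^{2/3}$ for all $i$. If $i\notin\widehat I$, then both $\|\Psi\theta_{1,i}\|$ and $\|\theta_{2,i}\|$ are at least $\ell^{3/4}/(2\kappa)$. This exceeds $2\ell^{2/3}$ for large $d$, so (3.1) forces $\delta_{+,i}=\delta_{\pm,i}$. For $i\in\widehat I$, the truncation at $\ell$ in Lemma B.2 has no effect. The failure of (E3) therefore gives $\sum_{i\in\widehat I}\delta_{+,i}^2\le C|\widehat I|/\ell$. Altogether,
$$\sum_i\delta_{+,i}^2\le C\big(\mu_{[d]}+|\widehat I|/\ell\big)\le Ch\big(\sqrt d+s/\ell\big).$$

In both cases, (C.1) yields $\Delta_G^2\le Ch\rho_G^2=o(\rho^2)$. This contradicts $\Delta_G\ge\rho$. ∎

## Appendix D. Proof of the lower bounds

The first lemma is a standard moment matching bound; compare Cai and Low (2011).

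**Lemma D.1.** *Let $\pi_0,\pi_1$ be probability laws on $\mathbb R^p$ with the same moments up to order $L\ge1$. Suppose both are supported within distance $R$ of their common mean. Then*
$$\chi^2\big(\pi_1*N(0,I_p)\,\|\,\pi_0*N(0,I_p)\big)\le4e^{3R^2/2}\frac{R^{2L+2}}{(L+1)!}.$$

*Proof:* Translate the common mean to zero. Relative to $N(0,I_p)$, the two mixtures have densities $p_j(x)=\int e^{x'm-\|m\|^2/2}\pi_j(dm)$. Jensen's inequality gives $p_0\ge e^{-R^2/2}$. With $\nu=\pi_1-\pi_0$ and expectation under $N(0,I_p)$,
$$\mathrm E(p_1-p_0)^2=\iint e^{m'\tilde m}\nu(dm)\nu(d\tilde m)\le4\sum_{j>L}\frac{R^{2j}}{j!}\le4e^{R^2}\frac{R^{2L+2}}{(L+1)!}.\qquad∎$$

The second lemma shows that a fixed set of rows determines $\Phi$ approximately. Let $e_1,\dots,e_r$ be the unit vectors, and let $e_0$ be their sum. For nonsingular $\Phi$, put $\mathcal N_G(\Phi)=\{(u,v):(\Phi'u,v)\in\mathcal C_G\}$. With $a_i=(a_{1,i},a_{2,i})$,
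$$d\Delta_G^2=\inf_{\|\Phi\|=1}\sum_{i=1}^d\mathrm{dist}\big(a_i,\mathcal N_G(\Phi)\big)^2.\tag{D.1}$$
For $G=\pm$ we identify $\Phi$ with $-\Phi$, since they define the same set.

**Lemma D.2.** *There is $c>0$ such that every nonsingular $\Phi$ with $\|\Phi\|=1$ satisfies*
$$\|\Phi-I_r\|\le\tfrac12\qquad\text{or}\qquad\max_{0\le j\le r}\mathrm{dist}\big((e_j,e_j),\mathcal N_G(\Phi)\big)\ge c.$$
*In the first case, for all $u,v$,*
$$\mathrm{dist}\big((u,v),\mathcal N_G(\Phi)\big)\ge\delta_G(\Phi'u,v)\ge\delta_G(u,v)-\|u\|/2.\tag{D.2}$$

*Proof:* The map $(u,v)\mapsto(\Phi'u,v)$ is a contraction that sends $\mathcal N_G(\Phi)$ into $\mathcal C_G$. This gives the first inequality in (D.2) for every such $\Phi$. The second holds because $\delta_G$ is 1-Lipschitz.

Suppose no $c$ exists. Then a sequence of matrices at distance more than $1/2$ from $I_r$ converges to some $\Phi$ with $\|\Phi\|=1$ and $(\Phi'e_j,e_j)\in\mathcal C_G$ for all $j$. Each of $e_0,\dots,e_r$ is an eigenvector of $\Phi'$, with nonnegative eigenvalue if $G=+$. Hence $\Phi=I_r$, up to sign if $G=\pm$. This is a contradiction. ∎

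*Proof of Proposition 4.2:* Fix any factors satisfying A.2, and take i.i.d. standard normal errors. The observations on series $i$ in the two panels have law $N(\mathsf La_i,I_{2T})$, where $\mathsf L$ is a known matrix with $\|\mathsf L\|^2\le MT$. Different series are independent.

We use $d_0\le d/2$ *free* rows, drawn independently from $\pi_0$ under the null and from $\pi_1$ under the alternative. The other rows cycle through the pairs $(e_j,e_j)$, $0\le j\le r$. These fixed rows are not weak. Since $M\ge4r$, they ensure the eigenvalue bound in A.3 for large $d$. The free rows below have bounded length, as A.3 requires.

If $\|\Phi-I_r\|>1/2$, the fixed rows contribute at least $cd$ to the sum in (D.1), by Lemma D.2. To bound $\Delta_G$ from below, it therefore suffices to consider $\|\Phi-I_r\|\le1/2$. Write $\chi^2$ for the divergence between the two mixtures for one free row. If $d_0\chi^2\to0$, the total variation distance between the two laws of the full data tends to zero. Let $h\to0$.

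*The term $\sqrt d$.* Take $d_0=\lfloor d/2\rfloor$ and $\epsilon^2=h/(T\sqrt d)$. Let $\pi_0$ be the point mass at $(e_1,e_1)$, and let $\pi_1$ be uniform on $(e_1,e_1\pm\epsilon e_2)$. No series is weak. Lemma D.1 with $L=1$ gives $d_0\chi^2\le Ch^2$.

For $u=\Phi'e_1$, we have
$$\|u\wedge(e_1+\epsilon e_2)\|+\|u\wedge(e_1-\epsilon e_2)\|\ge2\epsilon|u_1|\ge\epsilon.$$
By (3.1) and (D.2), one of the two support points of $\pi_1$ is at distance at least $\epsilon/4$ from $\mathcal N_G(\Phi)$. With probability tending to one, each support point is drawn at least $d_0/3$ times. On this event, $\Delta_G^2\ge ch\sqrt d/(dT)$.

The other two terms matter only when $s\ge\sqrt d$. For them, take $d_0=\min(s,\lfloor d/2\rfloor)$. Then at most $s$ series are weak, and $d_0\ge s/3$.

*The term $s^{3/4}$, for $G=\pm$.* Take $\epsilon^2=h/(Td_0^{1/4})$. Let $\pi_0$ be the law of $\epsilon(\pm e_j,\pm e_j)$, and let $\pi_1$ be the law of $\epsilon(\pm e_j,\pm e_{3-j})$. The two signs and the index $j\in\{1,2\}$ are independent and uniform. Under $\pi_0$, the null holds with $\Phi=I_r$.

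Moments that are odd in either component vanish, and the two laws have the same marginals. So their moments agree up to order three, and Lemma D.1 gives $d_0\chi^2\le Ch^4$. Under $\pi_1$, every free row has $\delta_\pm=\epsilon$. By (D.2),
$$\Delta_\pm^2\ge cd_0\epsilon^2/d\ge chs^{3/4}/(dT).$$

*The term $s/\log d$, for $G=+$.* Let $L=\lceil\ell\rceil$, and let
$$\mathcal K(\vartheta)=\sum_{|j|<L}(1-|j|/L)e^{\mathrm ij\vartheta}$$
be the Fejér kernel. It is nonnegative, and $\mathcal K(0)=L$. Consider two grids in $[-\pi,\pi)$, each with $2L$ points: the half-integer multiples of $\pi/L$ for $\pi_0$, and the integer multiples for $\pi_1$. On either grid, give the point $\vartheta$ probability $\mathcal K(\vartheta)/(2L)$. Set
$$\bar x^2=\frac{L}{32MT},\qquad \epsilon=\frac{\bar x}{L},\qquad x=\bar x\sin\vartheta,\qquad a_i=\big((x+\epsilon)e_1,(x-\epsilon)e_1\big).$$

Both grids integrate trigonometric polynomials of degree less than $2L$ exactly. Hence the weights sum to one, $\mathrm Ex=0$, and the moments of $x$ agree up to order $L$. Lemma D.1 applies with $R^2=2MT\bar x^2=L/16$ and gives
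$$\chi^2\le4e^{3L/32}(e/16)^{L+1}\le4e^{-3L/2}\le4d^{-3/2}.$$
Thus $d_0\chi^2\to0$.

Under $\pi_0$, we have $|x|\ge\bar x\sin(\pi/(2L))>\epsilon$. The numbers $x+\epsilon$ and $x-\epsilon$ are then nonzero and have the same sign, so $H_0^+$ holds with $\Phi=I_r$. Under $\pi_1$, the value $x=0$ has probability at least $1/2$. It gives the row $(\epsilon e_1,-\epsilon e_1)$, for which $\delta_+=\epsilon$. With probability tending to one, at least $d_0/3$ free rows take this value. On this event, (D.2) gives
$$\Delta_+^2\ge cd_0\epsilon^2/d\ge cs/(dT\log d).$$

Finally, suppose $\rho/\rho_G\to0$, and choose $h\to0$ with $\rho^2/\rho_G^2=o(h)$. For each $d$, use the construction for the larger of the two terms in $\rho_G^2$. The null prior is supported on $\mathcal H_0^G(s)$. The alternative prior gives $\mathcal H_1^G(s,\rho)$ probability tending to one. The two resulting laws of the data have total variation distance tending to zero. The sum of the two maximal error probabilities of any test is therefore at least $1-o(1)$. The test that always accepts shows that the infimum is at most one. ∎
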